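# On the Noise Level Required for Dictionary Recovery by Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary learning via sparse Bayesian learning (DL-SBL) minimizes a Type-II likelihood cost jointly over a dictionary and the prior variances of the coefficients. The existing justification of this cost concerns the limit of vanishing noise. We ask how small the noise variance σ² must be before the global minimizers contain the true atoms. For N atoms in dimension comparable to N, and fixed sparsity, recovering all but a small fraction of the atoms requires log(1/σ²) of order N in the worst case, even for dictionaries arbitrarily close to an orthonormal basis. For one-sparse signals, recovering every atom requires log(1/σ²) of order N². We prove matching sufficient conditions for all dictionaries satisfying a quantitative spark condition. The failures occur with the correct noise variance and unlimited training data, because the cost gives up true atoms in order to fit the noise. Overstating the noise variance restores recovery of most atoms at polynomially small noise levels.**

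***Index Terms*—Dictionary learning, sparse Bayesian learning, global minima, consistency.**

## I. Introduction

A dictionary learning method is usually specified by a cost function and an algorithm for minimizing it. Convergence results describe the algorithm. Whether the method learns the right dictionary also depends on where the minima of the cost lie when the training signals are noisy.

For several costs, this question has been studied in detail. Schnass [1] located local minima of the K-SVD criterion near the generating dictionary. Gribonval, Jenatton and Bach [2] did the same for $\ell_1$-penalized sparse coding with noise and outliers. Garfinkle and Hillar [3] proved that dictionaries yielding the sparsest codes are determined up to an error linear in the noise. In the other direction, Wang, Wu and Yu [4] observed that the generating dictionary need not globally minimize an $\ell_1$ cost.

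Less is known for sparse Bayesian learning (SBL) [5]. For a known dictionary and no noise, Wipf and Rao [6] showed that the global minimum of the SBL cost is attained at the sparsest representation. The joint estimation of the dictionary and the prior variances goes back to Girolami [7], and was developed by Fedorov and Rao [8] and by Joseph and Murthy [9]. Theorem 4 of [9] carries the argument of [6] over to the DL-SBL cost in the limit $\sigma^2\to0$. It gives no information at a positive noise level.

For a fixed orthogonal dictionary, SBL is known to fit noise with a constant fraction of the irrelevant atoms, however small the noise is [10], [11]. See [12] for a large-system analysis with Gaussian dictionaries. The spurious coefficients are small, so they do little harm there. When the dictionary is learned, they matter much more. Their total contribution to the cost is proportional to the dimension and depends on the geometry of the dictionary. In comparison, an extra nonzero coefficient in a signal costs only about $\log(1/\sigma^2)$. We determine the outcome of this competition. Our contributions are the following:

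- *Cost of pure noise:* In Section III, we show that weakly correlated atoms fit white noise worse than orthogonal atoms. We also show that adding a fixed vector to white noise can lower its expected cost.
- *Recovery guarantee:* In Section IV-A, we bound the number of atoms missed by any global minimizer. To our knowledge, this is the first recovery guarantee for the DL-SBL cost at a positive noise level.
- *Matching lower bounds:* In Section IV-B, we show that the exponentially small noise levels required by this guarantee are necessary.

**Notation:** The $i^{\text{th}}$ column of $A$ is $A_i$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $|\cdot|$ is the determinant, cardinality or absolute value. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The block diagonal matrix with $n$ copies of $B$ is $B^{\oplus n}$, and $\log_+=\max\{\log,0\}$. The vector $w$ is standard Gaussian, and $C$ is a constant whose value may change between occurrences.

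## II. The Dictionary Recovery Problem

Let $\mathbb O$ be the set of $m\times N$ matrices with unit norm columns, and let $A^*\in\mathbb O$. The training signals $y_1,\dots,y_K$ are independent copies of

$$y=A^*x+\nu\sigma w,\qquad 0<\sigma\le1,\quad 0\le\nu\le1. \tag{1}$$

The support $\mathcal S$ of $x$ is uniform among sets of size $s$. The nonzero entries of $x$ are independent standard Gaussians, and $w$ is independent of $x$. This is the coefficient and noise model used in the experiments of [9]. The DL-SBL cost is

$$T=\sum_{k=1}^K\log\left|\sigma^2I+A\Gamma_kA^{\mathsf T}\right|+y_k^{\mathsf T}\left(\sigma^2I+A\Gamma_kA^{\mathsf T}\right)^{-1}y_k, \tag{2}$$

where $A\in\mathbb O$ and each $\Gamma_k$ is diagonal and nonnegative. Thus, $\nu=1$ means that the cost uses the true noise variance, and $\nu<1$ means that it uses a larger one. We write

$$L=\log(1/\sigma^2),\qquad u=y/\sigma .$$

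For any matrix $A$ and $\Gamma=\mathsf{Diag}\{\gamma\}\succeq0$, define

$$R=I+A\Gamma A^{\mathsf T},\qquad Q=u^{\mathsf T}R^{-1}u,\qquad F_A(u)=\min_\Gamma\ \{\log|R|+Q\}. \tag{3}$$

The dictionaries $\hat A$ that globally minimize (2) are the minimizers of $\sum_kF_A(y_k/\sigma)$. The population cost is $J(A)=\mathbb E F_A(u)$.

**Definition 1** (Missed atoms)**.** *Let $\delta_i(A)$ be the sine of the smallest angle between the line of $A_i^*$ and the line of a column of $A$. The set of atoms missed at tolerance $\delta$ is $\mathcal M_\delta(A)=\{i:\delta_i(A)>\delta\}$.*

The finite sample results assume

$$K\ge C_0G^4/\epsilon,\qquad G=(m+N)^2(1+L), \tag{4}$$

where $\epsilon\in(0,1)$ is the failure probability and $C_0$ is an absolute constant. We have not optimized this polynomial.

## III. Analysis of the Cost of Pure Noise

For a matrix $B$ with unit norm columns, define

$$f_B(v)=\mathbb EF_B(w+v),\qquad \beta(B)=\min_vf_B(v).$$

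We first consider two atoms with inner product $t$, namely the columns of

$$B_t=\begin{bmatrix}1&t\\t&1\end{bmatrix}^{1/2}.$$

**Proposition 1** (Cost of correlation)**.** *Let $Z$ be standard Gaussian, $p=\mathbb P\{|Z|>1\}$ and $q=\mathbb E[Z^{-2};|Z|>1]$. Then, as $t\to0$,*

$$\beta(B_t)=f_{I_2}(0)+\kappa t^2+o(t^2),\qquad \kappa=(p-q)(p+3q)=0.123\ldots$$

*Proof.* See Appendix B. □

By analogy with Anderson's inequality [13], one might expect $f_B$ always to be smallest at $v=0$. This is false.

**Proposition 2** (Helpful shifts)**.** *There is an invertible square matrix $B$ with unit norm columns such that $\beta(B)<f_B(0)$.*

*Proof.* See Appendix C. □

We also need to control all dictionaries close to a block diagonal one. Let $\tilde F_A\le F_A$ be defined as in (3), with $\log|R|$ replaced by $\sum_{l>2}\log\lambda_l(R)$ and the minimum replaced by an infimum.

**Proposition 3** (Robustness)**.** *Let $B\in\mathbb R^{d\times d}$ be invertible with unit norm columns, and let $\varepsilon>0$. There are $\alpha,\tau,n_0>0$ with the following property. Let $n\ge n_0$, let $A^\circ$ be $B^{\oplus n}$ with at most three zero columns appended, and suppose $\|A-A^\circ\|^2\le\alpha n$. Then, for every $v$,*

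$$\mathbb E\min\{\tilde F_A(w+v),\tau n\}\ge n(\beta(B)-\varepsilon).$$

*Proof.* See Appendix D. □

## IV. Analysis of Global Minima of the DL-SBL Cost

### A. Sufficient Noise Level

We use the following quantitative spark condition, with $0<\lambda\le1$:

$$\|A^*z\|\ge\lambda\|z\|\quad\text{for all $2s$-sparse } z. \tag{5}$$

**Theorem 1** (Recovery)**.** *There is an absolute constant $C_1$ such that the following holds. Assume* (4)*,* (5) *and $N\ge8s$. Let*

$$m'=\nu^2m+s^2\log(N/\lambda),\qquad \delta=3s\sqrt\sigma/\lambda .$$

*If $L\ge C_1m'$, then with probability at least $1-\epsilon$, every global minimizer of* (2) *satisfies*

$$|\mathcal M_\delta(\hat A)|\le C_1\frac{Nm'}{sL}.$$

*Proof.* See Appendix E. □

For fixed $s$ and $\lambda$, with $\nu=1$ and $m\asymp N$, the theorem needs $L$ of order $N$ to recover most atoms. It needs $L$ of order $N^2$ to recover all of them. The first requirement weakens greatly if the noise variance is overstated. This device was studied for a known dictionary in [11].

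**Corollary 1** (Variance inflation)**.** *Assume* (4)*,* (5)*, $N\ge8s$, $\nu^2\le1/m$ and $L\ge2C_1s^2\log(N/\lambda)$. With probability at least $1-\epsilon$, every global minimizer misses at most a fraction $2C_1s\log(N/\lambda)/L$ of the atoms at tolerance $3s\sqrt\sigma/\lambda$.*

*Proof.* Apply Theorem 1, noting that $m'\le2s^2\log(N/\lambda)$. □

### B. Necessary Noise Level

We now show that both orders are sharp when the true noise variance is used.

**Theorem 2** (Loss of a constant fraction of atoms)**.** *There is $t_0>0$ such that, for each $t\in(0,t_0]$, there are $\delta,N_0>0$ with the following property. Let $m=N\ge N_0$ be even, $A^*=B_t^{\oplus N/2}$ and $\nu=1$. Assume* (4) *and*

$$s(L+2)\le t^2N/40. \tag{6}$$

*Then, with probability at least $1-\epsilon$, every global minimizer of* (2) *satisfies $|\mathcal M_\delta(\hat A)|>\delta N$.*

*Proof.* See Appendix F. □

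**Theorem 3** (Loss of an atom)**.** *There are constants $\lambda,\delta,c_0>0$ and a sequence of dictionaries $A^*$, with $N=m+1\to\infty$, that satisfy* (5) *for $s=1$ and have the following property. Fix $c\in(0,c_0]$, and let $s=1$, $\nu=1$ and $L=cN^2$. For all large $N$, every minimizer of $J$ misses an atom at tolerance $\delta$. For each such $N$, almost surely, the same holds for every global minimizer of* (2) *once $K$ is large enough.*

*Proof.* See Appendix G. □

Some remarks on these results are in order:

- The examples are statistically easy. For $s=1$ and exponentially small noise, a typical normalized training signal equals an atom, up to sign and an exponentially small error. The dictionary in Theorem 2 has singular values $\sqrt{1\pm t}$.
- The two failures have different causes. In Theorem 2, an orthonormal basis needs more nonzero coefficients but fits the noise better. In Theorem 3, one atom is given up, at an average price of $L/N$, to supply the shift of Proposition 2 to all blocks at once.
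- The lower bounds are worst-case statements about global minimizers. An algorithm started near $A^*$ may still stop near it. The constants in Theorem 3 are far from practical, and our bounds do not match when $s$ grows with $N$.

## V. Conclusions

We determined the worst-case order of the noise level at which the DL-SBL cost identifies the dictionary. With the true noise variance, recovering most atoms at fixed sparsity requires $\sigma^2=e^{-\Theta(N)}$. Recovering all atoms from one-sparse signals requires $\sigma^2=e^{-\Theta(N^2)}$. Overstating the noise variance by a factor of $m$ makes the first requirement polynomial. The corresponding thresholds for growing sparsity and for random dictionaries remain open.

## Appendix A: Toolbox

The function $F_A$ is unchanged by permuting or rescaling columns, and it is additive over diagonal blocks. On $\mathbb O$, we have $|R|\ge1+\mathsf{Tr}\,\Gamma$. Hence, the minimum in (3) is attained and is continuous in $(A,u)$. We use the standard identity

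$$Q=\min_z\ \|u-Az\|^2+\sum_iz_i^2/\gamma_i, \tag{7}$$

where $z_i=0$ if $\gamma_i=0$. The minimizer is the posterior mean $\mu=\Gamma A^{\mathsf T}R^{-1}u$. Also, the Cauchy-Schwarz inequality gives

$$(\xi^{\mathsf T}u)^2\le Q\,\xi^{\mathsf T}R\xi\quad\text{for every }\xi. \tag{8}$$

**Lemma 1.**

*(a) $\log_+\|u\|^2\le F_A(u)\le\|u\|^2$, and $\sqrt{F_A}$ is 1-Lipschitz.*

*(b) For $A\in\mathbb O$, $F_A(u+Az)\le F_A(u)+\sum_{i:z_i\ne0}\left(1+\log(1+z_i^2)\right)$.*

*(c) If $\|M-I\|_2\le\theta<1$, then $F_{MA}(u)\ge(1-\theta)^2F_A(M^{-1}u)$. The same holds for $\tilde F$.*

*(d) Let the rows of $P$ and $P_0$ together form an orthonormal basis. Let $R',Q',\mu'$ correspond to $(PA,Pu,\Gamma)$. Then $\tilde F_A(u)\ge\tilde F_{PA}(Pu)$, and*

$$\log|R|+Q\ge\log|R'|+Q'+\log_+\|P_0(u-A\mu')\|^2 .$$

*Proof.* (a) For any $R\succeq I$, the cost is nonnegative and at least $\log\lambda_1+\|u\|^2/\lambda_1\ge1+\log\|u\|^2$. The choice $\Gamma=0$ gives the upper bound. Also, $\sqrt{F_A}$ is an infimum of 1-Lipschitz functions.

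(b) Replace $\gamma_i$ by $\gamma_i+z_i^2$. This raises $\log|R|$ by at most $\log(1+z_i^2)$. Use $\mu+z$ in (7), together with $(\mu_i+z_i)^2/(\gamma_i+z_i^2)\le\mu_i^2/\gamma_i+1$.

(c) Let $X=A\Gamma A^{\mathsf T}$ and $a=(1-\theta)^2$. Then $\lambda_l(MXM^{\mathsf T})\ge a\lambda_l(X)$, and $\log(1+az)\ge a\log(1+z)$ for $z\ge0$. The quadratic term is handled by $I+MXM^{\mathsf T}\preceq a^{-1}M(I+X)M^{\mathsf T}$.

(d) Let $R_0\succeq I$ be the Schur complement of $R'$, and let $z=P_0(u-A\mu')$. Then $|R|=|R'||R_0|$ and $Q=Q'+z^{\mathsf T}R_0^{-1}z$. Apply the argument in (a) to $R_0$. The claim about $\tilde F$ follows from $Q\ge Q'$ and eigenvalue interlacing. □

Given $\Gamma$, we apply Gram-Schmidt with column pivoting to the vectors $\sqrt{\gamma_k}A_k$. Start with $V_0=\{0\}$. At step $l$, choose a vector farthest from $V_{l-1}$, call its distance $h_l$, and adjoin it to obtain the subspace $V_l$. Let $H_l=\max\{1,h_l^2\}$.

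**Lemma 2.** *For $1\le k\le m$,*

$$\sum_{l\le k}\log\lambda_l(R)\ge\sum_{l\le k}\log H_l,\qquad \operatorname{dist}(u,V_{k-1})^2\le(N+1)QH_k .$$

*Proof.* The $h_l$ are nonincreasing. If $j$ of the first $k$ exceed one, then $\prod_{l\le k}H_l$ is the Gram determinant of the first $j$ pivots. This is at most $\prod_{l\le j}\lambda_l(R)$, and all eigenvalues of $R$ are at least one. For the second claim, apply (8) to unit vectors $\xi\perp V_{k-1}$, for which $\xi^{\mathsf T}R\xi\le1+Nh_k^2$. □

**Lemma 3.** *Let $A^\circ\in\mathbb O$ be fixed, with $\mathbb EF_{A^\circ}(u)^2\le CG^2$ for an absolute constant $C$. Under* (4)*, with probability at least $1-\epsilon$, every global minimizer satisfies*

$$\mathbb E\min\{F_{\hat A}(u),G\}\le J(A^\circ)+1,$$

*where the expectation is over a fresh sample.*

*Proof.* Let $\theta=1/(50G)$, and suppose that corresponding columns of $A,A'\in\mathbb O$ differ by at most $\theta e^{-G/2}$. If $F_A(u)\le G$, the optimal $\Gamma$ has trace at most $e^G$, so $\|(A-A')\Gamma^{1/2}\|_2\le\theta$. Hence,

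$$(1-\theta)^2R\preceq I+A'\Gamma A'^{\mathsf T}\preceq(1+\theta)^2R,$$

which gives $F_{A'}(u)\le F_A(u)+0.1$. By symmetry, the two costs truncated at $G$ differ by at most $0.1$ for every $u$.

A net of $\mathbb O$ at this resolution has at most $(3e^{G/2}/\theta)^{mN}\le e^{CG^2}$ elements. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$, the empirical and true means of $\min\{F_A,G\}$ differ by at most $1/2$ for all $A\in\mathbb O$. By Chebyshev's inequality, the empirical mean of $F_{A^\circ}$ is at most $J(A^\circ)+1/2$ with probability at least $1-\epsilon/2$. The optimality of $\hat A$ completes the proof. □

## Appendix B: Proof of Proposition 1

Let $z_i=\gamma_i/(1+\gamma_i)\in[0,1)$, $W=\mathsf{Diag}\{z\}$ and $E=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Then

$$|R|=\frac{1-t^2z_1z_2}{(1-z_1)(1-z_2)},\qquad R^{-1}=I-B_t(I+tWE)^{-1}WB_t .$$

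Since $B_t=I+tE/2-t^2I/8+O(t^3)$, we have, uniformly in $z$,

$$\log|R|+Q=g_0+tg_1+t^2g_2+O\left(|t|^3(1+\|u\|^2)\right),$$

where

$$\begin{aligned}
g_0&=\textstyle\sum_i\left[(1-z_i)u_i^2-\log(1-z_i)\right],\\
g_1&=-(z_1+z_2-2z_1z_2)u_1u_2,\\
g_2&=\textstyle z_1z_2\left[\sum_i(1-z_i)u_i^2-1\right]+\frac14(z_1-z_2)(u_1^2-u_2^2).
\end{aligned}$$

The function $g_0$ is 1-strongly convex in $z$, with minimizer $z_i^*=\max\{1-u_i^{-2},0\}$. Its minimum is $\rho(u_1)+\rho(u_2)$, where $\rho(a)=a^2$ for $|a|\le1$ and $\rho(a)=1+\log a^2$ otherwise. The function $g_1$ is $\|u\|^2$-Lipschitz in $z$. Therefore,

$$t^{-2}\left[F_{B_t}(u)-g_0(z^*)-tg_1(z^*)\right] \tag{9}$$

is bounded in absolute value by $C(1+\|u\|^4)$.

If $|u_i|<1$, then $\partial_ig_0(z^*)>0$, so this coordinate of the minimizer stays at zero for small $t$. If $|u_i|>1$, then $z_i^*$ is interior and $\partial_i^2g_0(z^*)=u_i^4$. Minimizing the second order expansion in the interior coordinates shows that, for almost every $u$, (9) converges to

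$$g_3(u)=g_2(z^*)-\sum_{i:|u_i|>1}\frac{(\partial_ig_1(z^*))^2}{2u_i^4}.$$

Let $u=w$ and $a=p-q$. Integration by parts gives $\mathbb E[z_i^*u_i^2]=p+q$. Also, $\mathbb Ez_i^*=\mathbb E[z_i^*(1-z_i^*)u_i^2]=a$. Hence, $\mathbb Eg_2(z^*)=a^2+q$, and the sum in $g_3$ has mean

$$q\,\mathbb E[(1-2z_1^*)^2u_1^2]=q(1-4a).$$

Thus, $\mathbb Eg_3(w)=a^2+4aq=\kappa$.

By Lemma 1(a), the minimizers of $f_{B_t}$ lie in a ball independent of $t$. On this ball, dominated convergence gives the uniform expansion

$$f_{B_t}(v)=f_{I_2}(v)+t\,\ell(v)+t^2k(v)+o(t^2).$$

Here, $k$ is continuous with $k(0)=\kappa$. The function $\ell$ is smooth and odd in each coordinate, so $\ell(v)=O(\|v\|^2)$.

The even function $a\mapsto\mathbb E\rho(Z+a)$ increases strictly with $|a|$, and its second derivative at zero is $\mathbb E[Z\rho'(Z)]>0$. Hence, for some $b>0$ and all small $t$,

$$f_{I_2}(v)+t\ell(v)\ge f_{I_2}(0)+b\|v\|^2$$

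on the ball. The minimizers therefore tend to zero, and the result follows. □

## Appendix C: Proof of Proposition 2

Let the columns of $B^\circ$ be a finite spanning $(1/k)$-net of the set

$$\{(1,z)/\sqrt2:\|z\|=1\}\subset\mathbb R^{1+k}.$$

Write $w=(w_0,w')$, and let $v=(\sqrt k,0)$. The squared distance from $w+v$ to the line of $(1,w'/\|w'\|)$ is $(\sqrt k+w_0-\|w'\|)^2/2$, whose mean is at most $3/2$. Using the nearest column in Lemma 1(a) and (b), we obtain

$$f_{B^\circ}(v)\le\log k+C .$$

Now take $u=w$. By Lemma 1(d), the cost does not increase when $R$ is compressed to the plane with orthonormal basis $(1,0)$ and $(0,w'/\|w'\|)$. Write the compression as $\begin{bmatrix}a&b\\b&c\end{bmatrix}$. The form of the columns gives $c\le a$, and hence $|b|\le a$. The Schur complement $h=c-b^2/a$ lies in $[1,a]$. With $X=\max\{\|w'\|-|w_0|,0\}^2$, the cost is at least

$$2\log h+X/h\ge2\log_+(X/2).$$

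Thus, $f_{B^\circ}(0)\ge(2-o(1))\log k$. We fix $k$ so large that $f_{B^\circ}(v)<f_{B^\circ}(0)$.

Finally, append rows $\theta W$ to make $B^\circ$ square and invertible, normalize the columns, and pad $v$ with zeros. At $\theta=0$, the appended rows add the same constant to both expected costs. By continuity and dominated convergence, the strict inequality persists for small $\theta>0$. □

## Appendix D: Proof of Proposition 3

For $\tau>0$, let $\phi=\min\{F_B,\tau\}$ and $\Phi(z)=\sum_{b=1}^n\phi(z_b)$, where the $z_b\in\mathbb R^d$ are the blocks of $z$. By Lemma 1(a), $\phi=\tau$ outside a ball, and $\Phi$ is $2\sqrt{\tau n}$-Lipschitz.

**Lemma 4.** *Let $A=A^\circ+\Delta$, with $A^\circ$ as in Proposition 3. Suppose $\Delta\Gamma^{1/2}$ is within $\chi$, in spectral norm, of a matrix of rank at most $r$. Then*

$$\sum_{l>2}\log\lambda_l(R)+Q\ge\Phi(u-\Delta\mu)-(r+2)\tau-nd\chi .$$

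*Proof.* By Weyl's inequalities, the $l^{\text{th}}$ singular value of $A\Gamma^{1/2}$ is at least the $(l+r)^{\text{th}}$ singular value of $A^\circ\Gamma^{1/2}$ minus $\chi$. Discard the at most $r+2$ blocks containing the $r+2$ largest singular values of $A^\circ\Gamma^{1/2}$. Since $a\mapsto\log(1+a^2)$ is 1-Lipschitz, the eigenvalue sum is at least

$$\sum_b\log|I+B\Gamma_bB^{\mathsf T}|-nd\chi,$$

where $b$ runs over the remaining blocks. With $z=u-\Delta\mu$, (7) gives

$$Q=\|z-A^\circ\mu\|^2+\sum_i\mu_i^2/\gamma_i\ge\sum_bz_b^{\mathsf T}(I+B\Gamma_bB^{\mathsf T})^{-1}z_b .$$

Each remaining block thus contributes at least $\phi(z_b)$. Each discarded block accounts for at most $\tau$ in $\Phi(z)$. □

*Proof of Proposition 3.* Let $\varepsilon'=\varepsilon/8$. Choose $\tau$ such that $\mathbb E\phi(w+v)\ge\beta(B)-\varepsilon'$ for all $v\in\mathbb R^d$. This is possible by Lemma 1(a) for large $\|v\|$, and by Dini's theorem on the remaining compact set.

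Split the perturbation of $B^{\oplus n}$ at the singular value $\alpha^{1/4}$. It becomes $\Delta^{(1)}+\Delta^{(2)}$, with $\|\Delta^{(1)}\|_2\le\alpha^{1/4}$ and $\operatorname{rank}\Delta^{(2)}\le\sqrt\alpha\,n$. Let

$$M=I+\Delta^{(1)}(B^{\oplus n})^{-1},\qquad \theta=\alpha^{1/4}\|B^{-1}\|_2,$$

and take $\alpha$ so small that $\theta\le1/2$. Then $A=M(A^\circ+\Delta)$, where the range $\mathcal V$ of $\Delta$ has dimension at most $r=\lceil\sqrt\alpha\,n\rceil+3$. Put $v'=M^{-1}v$. Since $\|M^{-1}w-w\|\le2\theta\|w\|$, Lemmas 1(c) and 4 give

$$\tilde F_A(w+v)\ge(1-\theta)^2\Big[\inf_{z\in\mathcal V}\Phi(w+v'+z)-4\theta\sqrt{\tau n}\,\|w\|-(r+2)\tau\Big]. \tag{10}$$

The right side is at most $\tau n$, so it also bounds the truncated cost from below.

Approximate $\phi$ uniformly within $\varepsilon'$ by $\tau$ minus a finite linear combination of indicators of half-open boxes. This approximation does not depend on $\alpha$ or $n$. Fix a box $\mathcal B$ and the vector $w$. The $n$ indicators $1_{\mathcal B}(w_b+v_b'+z_b)$ are determined by $2dn$ affine inequalities in $z\in\mathcal V$, so they form at most $(2edn/r)^r$ patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums [14] yield

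$$\mathbb E\sup_{z\in\mathcal V}\Big|\sum_b\left[1_{\mathcal B}(w_b+v'_b+z_b)-\mathbb E1_{\mathcal B}(w_b+v'_b+z_b)\right]\Big|\le C\sqrt{nr\log(2edn/r)} .$$

This is an arbitrarily small multiple of $n$ when $\alpha$ is small and $n$ is large. Summing over the boxes, the infimum in (10) then has mean at least $n(\beta(B)-4\varepsilon')$. Since $\mathbb E\|w\|\le\sqrt{nd}$, the other losses in (10) total at most $\varepsilon n/2$, after decreasing $\alpha$ and increasing $n_0$. □

## Appendix E: Proof of Theorem 1

Fix $A\in\mathbb O$. Write $\eta=\sqrt\sigma$, $\mathcal M=\mathcal M_\delta(A)$ and $j=|\mathcal M|$. Let $U_{\mathcal S}$ be the span of the true atoms indexed by $\mathcal S$. If $C_1$ is large, then $2\delta<\lambda$.

### A. Many Supports Are Poorly Represented

For each column $a$ of $A$, fix an $s$-sparse vector $z(a)$ with $\|a-A^*z(a)\|\le\eta$, if one exists. Let

$$\mathcal I(a)=\{i:|z_i(a)|>2\eta/\lambda\}.$$

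By (5), any two admissible choices of $z(a)$ differ by at most $2\eta/\lambda$. Hence, $\operatorname{dist}(a,U_{\mathcal S})\le\eta$ implies $\mathcal I(a)\subseteq\mathcal S$.

Say that $a$ *covers* $i\in\mathcal M$ if $|z_i(a)|>2\delta/\lambda$. In that case, $i\in\mathcal I(a)$ and $|\mathcal I(a)|\ge2$. Indeed, $\mathcal I(a)=\{i\}$ would give $\|a-z_i(a)A_i^*\|\le\eta+2s\eta/\lambda\le\delta$, contradicting $i\in\mathcal M$.

For each $l\notin\mathcal M$, some column $a$ is within $\delta$ of the line of $A_l^*$. By (5), $|z_i(a)|\le(\eta+\delta)/\lambda$ for $i\ne l$ whenever $z(a)$ exists, so this column covers nothing. These $N-j$ columns are distinct because $2\delta<\lambda$. Thus, at most $j$ columns cover any index.

Let $\mathcal E_i$ be the event that a column covering $i$ lies within $\eta$ of $U_{\mathcal S}$. Summing over the covering columns,

$$\sum_{i\in\mathcal M}\mathbb P\{\mathcal E_i\}\le\sum_a|\mathcal I(a)|(s/N)^{|\mathcal I(a)|}\le2j(s/N)^2 .$$

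Call $\mathcal S$ *bad* if $\mathcal E_i$ fails for some $i\in\mathcal S\cap\mathcal M$. Take the $j'=\min\{j,\lfloor N/s\rfloor\}$ indices in $\mathcal M$ with the smallest $\mathbb P\{\mathcal E_i\}$. The support meets them with probability at least $1-e^{-j's/N}\ge j's/(2N)$. Their events have total probability at most $2j'(s/N)^2\le j's/(4N)$. Therefore,

$$\mathbb P\{\mathcal S\text{ is bad}\}\ge\tfrac18\min\{1,js/N\}. \tag{11}$$

### B. A Bad Support Costs an Extra $L/2$

Condition on $\mathcal S$. For a subspace $V$ spanned by at most $s$ columns of $A$, let $\theta_V$ be the largest distance from a unit vector of $U_{\mathcal S}$ to $V$. If $\dim V<s$, then $\theta_V=1$. Whenever $\theta_V>0$, choose a unit vector $\xi_V\perp V$ whose projection on $U_{\mathcal S}$ has norm $\theta_V$. Then $\xi_V^{\mathsf T}u$ is centered Gaussian, with standard deviation at least $\lambda\theta_V/\sigma$.

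If $\mathcal S$ is bad because of the index $i$, also choose $\xi\in U_{\mathcal S}$ with $\xi^{\mathsf T}A_l^*=1_{\{l=i\}}$ for $l\in\mathcal S$. Then $\|\xi\|\le1/\lambda$, and $\xi^{\mathsf T}u$ has standard deviation at least $1/\sigma$. Since $\mathcal E_i$ fails, each column $a$ within $\eta$ of $U_{\mathcal S}$ satisfies

$$|\xi^{\mathsf T}a|\le(2\delta+2\eta)/\lambda\le9s\eta/\lambda^2. \tag{12}$$

Standardize these Gaussian variables, and let $\zeta$ be the minimum of their absolute values and 1. There are at most $(N+1)^s+1$ of them, so a union bound gives $\mathbb E\log(1/\zeta)\le Cs\log N$.

For an arbitrary $\Gamma$, put

$$\omega=\frac{\lambda^4\zeta^2}{81s^2(N+1)(1+Q)}\le1 .$$

Lemma 2 gives $H_l\ge\omega\sigma^{-2}$ for $l\le s$. We claim that a bad support also forces

$$H_1\ge\omega\sigma^{-3}\quad\text{or}\quad H_{s+1}\ge\omega\sigma^{-1}. \tag{13}$$

If $\theta_{V_s}\ge\eta/2$, the second alternative follows from Lemma 2.

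Otherwise, $\dim V_s=s$, so every unit vector in $V_s$ is also within $\eta/2$ of $U_{\mathcal S}$. A column farther than $\eta$ from $U_{\mathcal S}$ is then at least $\eta/2$ from $V_s$, so its variance is at most $4H_{s+1}/\sigma$. The other columns satisfy (12) and have variance at most $H_1$. By (8),

$$\zeta^2\sigma^{-2}\le81s^2(N+1)\lambda^{-4}Q\max\{\sigma H_1,H_{s+1}/\sigma\},$$

which proves (13).

Now use Lemma 2 and $Q-(s+1)\log(1+Q)\ge-(s+1)\log(s+1)$. We obtain

$$F_A(u)\ge sL+\frac L2\,1_{\{\mathcal S\text{ is bad}\}}-(s+1)\log\frac{81s^2(s+1)(N+1)}{\lambda^4\zeta^2}.$$

The right side is at most $G$. Taking expectations and using (11),

$$\mathbb E\min\{F_A(u),G\}\ge sL+\frac L{16}\min\{1,js/N\}-Cs^2\log(N/\lambda). \tag{14}$$

### C. Comparison with the True Dictionary

Lemma 1(a) and (b) give $J(A^*)\le\nu^2m+s(L+2)$ and $\mathbb EF_{A^*}(u)^2\le CG^2$. By Lemma 3 and (14), with probability at least $1-\epsilon$, every global minimizer satisfies

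$$L\min\{1,js/N\}\le Cm'.$$

Taking $C_1>C$ completes the proof. □

## Appendix F: Proof of Theorem 2

Let $n=N/2$. By Proposition 1, we can choose $t_0<1/2$ such that

$$\beta(B_t)\ge f_{I_2}(0)+0.12\,t^2\quad\text{for }0<t\le t_0.$$

Apply Proposition 3 with $\varepsilon=0.01t^2$, and put $\delta=\min\{\alpha/12,0.1\}$.

Suppose $|\mathcal M_\delta(A)|\le\delta N$. Distinct recovered atoms are matched to distinct columns. After a signed permutation,

$$\|A-A^*\|^2\le2\delta^2N+4\delta N\le\alpha n.$$

Condition on $x$, and apply Proposition 3 with $v=A^*x/\sigma$. For large $N$, we have $G\ge\tau n$, so

$$\mathbb E\min\{F_A(u),G\}\ge nf_{I_2}(0)+0.055\,t^2N .$$

Given $\mathcal S$, the vector $A^*x$ has at most $2s$ nonzero coordinates, each of variance at most one. Lemma 1 and (6) give $\mathbb EF_{I_N}(u)^2\le CG^2$ and

$$J(I_N)\le nf_{I_2}(0)+2s(L+2)\le nf_{I_2}(0)+0.05\,t^2N .$$

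Once $0.005t^2N>1$, Lemma 3 with $A^\circ=I_N$ excludes all such $A$ simultaneously. □

## Appendix G: Proof of Theorem 3

### A. Construction

Let $B\in\mathbb R^{d\times d}$ be given by Proposition 2, and write $\beta=\beta(B)$. In this appendix, $x$ is a scalar standard Gaussian.

We have $f_B\ge\beta$ everywhere and $f_B>\beta$ near zero. Hence, $\mathbb Ef_B(xv)>\beta$ for every $v$. By Lemma 1(a) and Dini's theorem, there are $\tau,g>0$ such that $\phi=\min\{F_B,\tau\}$ satisfies

$$\mathbb E\phi(w+xv)\ge\beta+g\quad\text{for all }v\in\mathbb R^d. \tag{15}$$

Let $D\in\mathbb R^{2\times3}$ consist of three unit vectors with sum zero. Set $A^*=D\oplus B^{\oplus n}$, so that $m=nd+2$ and $N=nd+3$. Condition (5) holds for $s=1$, with $\lambda$ independent of $n$.

Let $\mathcal D=\{1,2,3\}$. Let $P_0$ select the first two coordinates, and let $P$ select the others. A sample is $u=xA_i^*/\sigma+w$, with $i$ uniform. Put

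$$c_0=\min\{1,g/(8d)\},\qquad\eta=\sigma^{1/3}=e^{-cN^2/6},\qquad\Lambda=e^{N\sqrt{\log N}} .$$

Constants below depend only on $B$, and $o(\cdot)$ refers to $n\to\infty$ with $c$ and $\delta$ fixed.

Suppose, for a contradiction, that $A$ minimizes $J$ and $\mathcal M_\delta(A)=\emptyset$. Here, $\delta$ is a small constant depending only on $B$. After permuting and rescaling columns, we can write

$$A_k=A_k^*+\Delta_k,\qquad \Delta_k\perp A_k^*,\qquad\|\Delta_k\|\le2\delta_k,$$

where $\delta_k=\delta_k(A)\le\delta$.

### B. At Most One Column Is Inaccurate

Let $v$ minimize $f_B$, and let $\bar v=(0,0,v,\dots,v)$. Consider the dictionary obtained from $A^*$ by replacing $A_1^*$ with $\bar v/\|\bar v\|$. It represents the signal with one column if $i\ne1$, and with two columns if $i=1$. Writing $w=(w+\bar v)-\bar v$ and using Lemma 1(b), we get

$$J(A)\le L+L/N+n\beta+O(\log N). \tag{16}$$

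For a lower bound, use the vectors $\xi_V$ of Appendix E with $s=1$. They give a variable $\zeta\in(0,1]$, with $\mathbb E\log(1/\zeta)=O(\log N)$, such that

$$\|u\|\ge\zeta/\sigma,\qquad\operatorname{dist}(u,V_1)\ge\zeta\delta_i/\sigma$$

for every $\Gamma$. Apply Lemma 2 to the two largest eigenvalues, and use $Q/N-2\log(1+Q)\ge-2\log(2N)$. This yields

$$\mathbb E[F_A\mid i]\ge L+\log_+\frac{\delta_i^2}{\sigma^2}+\left(1-\frac1N\right)\mathbb E[\tilde F_A\mid i]-O(\log N). \tag{17}$$

An index with $\delta_i>\eta$ contributes at least $2L/3$ to the second term. Since $\tilde F_A\ge0$, (16) and (17) allow only $O(1/c)$ such indices. Thus, $\|PA-PA^*\|^2=o(n)$.

Lemma 1(d) and Proposition 3 now give $\mathbb E[\tilde F_A\mid i]\ge n\beta-o(n)$, uniformly in $i$. Substituting this in (17) and comparing with (16) again,

$$\sum_i\log_+(\delta_i^2/\sigma^2)\le L+o(N^2)=(1+o(1))L .$$

Hence, at most one index has $\delta_i>\eta$. Call it $j$. If there is none, choose any $j\notin\mathcal D$.

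### C. The Exceptional Column Must Be Used Heavily

Choose distinct $k_1,k_2\in\mathcal D\setminus\{j\}$. Let $M$ be the linear map that fixes $\ker P_0$ pointwise and sends $A_{k_1},A_{k_2}$ to $A^*_{k_1},A^*_{k_2}$. Then $\|M-I\|_2=O(\eta)$. Rescale the columns of $MA$ to obtain $\bar A=A^*+\bar\Delta$, with $\bar\Delta_k\perp A_k^*$. We have

$$\bar\Delta_{k_1}=\bar\Delta_{k_2}=0,\qquad\|\bar\Delta_k\|=O(\eta)\ \ (k\ne j),\qquad\|\bar\Delta_j\|\le2\delta_j+O(\eta)\le3\delta .$$

If $i\notin\mathcal D$, then $Mu-u=(M-I)w$. Lemma 1(a) and (c) therefore give

$$F_{\bar A}(u)\le F_A(u)+O(\eta)\left(F_A(u)+\|w\|^2\right)\qquad(i\notin\mathcal D), \tag{18}$$

and the last term has expectation $o(1)$.

Let $X=F_{\bar A}(u)-\log_+\|u\|^2\ge0$. Since $\mathbb E\log_+\|u\|^2\ge L-O(1)$, (16), (18) and Lemma 1(a) imply

$$\mathbb E[X;\,i\notin\mathcal D]\le n\beta+cN+O(\log N)\le n(\beta+g/4)+O(\log N). \tag{19}$$

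By Markov's inequality, the event

$$\mathcal G=\left\{i\notin\mathcal D\cup\{j\},\ \ N^{-1}\le|x|\le N,\ \ \|w\|\le N,\ \ X\le\log\Lambda\right\}$$

has probability $1-o(1)$.

Let $\Gamma$ be a measurable optimal choice for $(\bar A,u)$, with associated $R$ and $Q$. Let $R',Q',\mu$ correspond to $(P\bar A,Pu,\Gamma)$. Note that $\mu_{k_1}=\mu_{k_2}=0$.

On $\mathcal G$, we have $Q'\le Q=O(N^2)$. By (8), the largest variance $\gamma_l$ is at least $\|u\|^2/(CN^3)$. The columns are uniformly separated, so $|R|\ge\gamma_l\gamma_k/C$ for $k\ne l$. Since $|R|\le\Lambda\|u\|^2$, all the other variances are $O(N^3\Lambda)$.

By (8) again, $u$ is within $\Lambda$ of the line of $\bar A_l$, which forces $l=i$. By (7), $|\mu_k|\le\Lambda$ for $k\ne i$, and $\|P(u-\bar A\mu)\|^2\le Q'$. Taking the inner product of this residual with $PA_i^*$ gives $\mu_i=x/\sigma+O(N\Lambda)$. Thus, on $\mathcal G$,

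$$\bar\Delta\mu=x\bar\Delta_i/\sigma+\mu_j\bar\Delta_j+o(1/N). \tag{20}$$

Since $\lambda_1(R')\ge\|Pu\|^2/Q'$, Lemma 1(d) gives, on $\mathcal G$,

$$X\ge\sum_{l>2}\log\lambda_l(R')+Q'+\log_+\|P_0(w-\bar A\mu)\|^2-O(\log N). \tag{21}$$

We now define a vector $\xi$. If $j\in\mathcal D$, let $\xi=A_j^*$. Otherwise, let $\xi\in\ker P_0$ satisfy $\xi^{\mathsf T}A_k^*=1_{\{k=j\}}$ for all $k$. In both cases, $\|\xi\|\le C$, and $a=\xi^{\mathsf T}\bar A_j\ge1/2$ for small $\delta$. Put

$$\psi=\mu_j+\frac{x\,\xi^{\mathsf T}\bar\Delta_i}{a\sigma}.$$

By (20), on $\mathcal G$,

$$\xi^{\mathsf T}\bar A\mu=a\psi+o(1),\qquad P(u-\bar\Delta\mu)=Pw+xq_i-\psi P\bar\Delta_j+o(1/N), \tag{22}$$

where the vector $q_i$ is deterministic given $i$.

The matrix $P\bar\Delta\Gamma^{1/2}$ has norm $o(1/N)$ once columns $i$ and $j$ are removed. Hence, Lemma 4 with $r=2$, together with (21) and (22), gives

$$X\ge\Phi(Pw+xq_i)-2\sqrt{\tau n}\,|\psi|\,\|\bar\Delta_j\|-O(\log N)\quad\text{on }\mathcal G .$$

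The first term lies in $[0,\tau n]$. By (15), its mean given $i$ is at least $n(\beta+g)$. Let $b=g/(8\sqrt\tau)$ and

$$\mathcal G'=\mathcal G\cap\left\{|\psi|\,\|\bar\Delta_j\|\ge b\sqrt n\right\}.$$

Integrating over $\mathcal G\setminus\mathcal G'$ gives

$$\mathbb E[X;\,i\notin\mathcal D]\ge n(\beta+3g/4)-\tau n\,\mathbb P\{\mathcal G'\}-o(n).$$

Comparing with (19), we conclude that, for large $n$,

$$\mathbb P\{\mathcal G'\}\ge\pi_0:=g/(4\tau). \tag{23}$$

### D. Contradiction

*Case 1: $j\notin\mathcal D$.* On $\mathcal G$, we have $\xi^{\mathsf T}u=\xi^{\mathsf T}w$ and $|\xi^{\mathsf T}(u-\bar A\mu)|^2\le CQ'$. By (22),

$$\psi^2\le C(\|w\|^2+Q'+1).$$

Hence, (19) and (21) give $\mathbb E[\psi^2;\mathcal G]\le Cn$. On $\mathcal G'$, however, $\psi^2\ge b^2n/(9\delta^2)$. This contradicts (23) when $\delta$ is small enough.

*Case 2: $j\in\mathcal D$.* Now $a=1$, and (22) gives

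$$\|P_0(w-\bar A\mu)\|\ge|\psi|-\|P_0w\|-o(1)\quad\text{on }\mathcal G. \tag{24}$$

Together with (21), this implies $|\psi|\le\Lambda$ on $\mathcal G$. Since $\mathcal G'$ is nonempty, $\|\bar\Delta_j\|\ge b\sqrt n/\Lambda$. Therefore, $\delta_j\ge1/\Lambda$ for large $n$.

Moreover, $|\psi|\ge b\sqrt n$ on $\mathcal G'$, and $\|P_0w\|\le\log N$ with probability $1-o(1)$. So (23) and (24) give

$$\mathbb E\left[\log_+\|P_0(w-\bar A\mu)\|^2;\,i\notin\mathcal D\right]\ge\frac{\pi_0}4\log N. \tag{25}$$

Construct $A'\in\mathbb O$ as follows. Keep $A_{k_1}^*$ and $A_{k_2}^*$, and replace every other column of $\bar A$ by its normalized projection on $\ker P_0$. If a projection vanishes, use any unit vector in $\ker P_0$. The matrix $A'$ is block diagonal, up to the order of its columns. Hence, for $i\notin\mathcal D$,

$$F_{A'}(u)\le\|P_0w\|^2+\log|R'|+Q'.$$

By Lemma 1(d), (18) and (25),

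$$\mathbb E[F_{A'}-F_A;\,i\notin\mathcal D]\le2-\frac{\pi_0}4\log N+o(1).$$

For $i\in\{k_1,k_2\}$, Lemma 1 gives $\mathbb E[F_{A'}\mid i]\le L+O(N)$, while (17) gives $\mathbb E[F_A\mid i]\ge L-O(\log N)$. For $i=j$, the corresponding bounds are $2L+O(N)$ and $2L-2\log\Lambda-O(\log N)$. Each of these three indices has probability $1/N$. Therefore,

$$J(A')-J(A)\le-\frac{\pi_0}4\log N+O\left(\sqrt{\log N}\right)<0$$

for large $N$, contradicting the optimality of $A$.

Finally, the set $\{A\in\mathbb O:\mathcal M_\delta(A)=\emptyset\}$ is compact and contains no minimizer of the continuous function $J$. The function $F_A(u)$ is continuous in $A$ and dominated by $\|u\|^2$. By the uniform strong law of large numbers, almost surely this set contains no global minimizer of (2) for all large $K$. □
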